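# Lipschitz constants of two-layer networks: hardness and estimation within logarithms of the width

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the Lipschitz constant certifies that a neural network is stable, but the certificate is only useful if the bound is reasonably tight. Scaman and Virmaux proved that the exact constant of a two-layer ReLU network is NP-hard to compute. We determine, up to logarithmic factors, how well it can be approximated.

First, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm approximates the constant of a network of width $l$ within a factor $l/(\log l)^{21}$. This holds with one output, no biases and polylogarithmic input dimension. With biases, it holds for all the usual activation functions. Second, we give a deterministic polynomial-time algorithm for ReLU networks, *FlatLip*, with ratio $O(l/(\log l)^{1/8})$. Under the hypothesis, the optimal ratio is therefore $l/(\log l)^{\Theta(1)}$.

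## 1 Introduction

Trained networks can react strongly to tiny changes of their input. The Lipschitz constant measures the worst such reaction, and much effort has gone into bounding it. Scaman and Virmaux [1] showed that computing it exactly is NP-hard for two-layer ReLU networks. They proposed the upper bounds AutoLip and SeqLip, and asked how far these are from the truth on practical networks.

Later work strengthened the hardness theorem in several ways.

1. Jordan and Dimakis [2] proved polynomial-factor inapproximability of the $\ell_1$ and $\ell_\infty$ constants of deeper networks.
2. Froese, Grillo, Hertrich and Stargalla [3] showed that exact computation for two layers is W[1]-hard in the input dimension. They also showed that, from three layers on, approximation within any factor is hard.
3. Exact computation remains W[1]-hard for convex two-layer networks [4].

On the positive side, Wang, Prakriya and Jha [5] approximate within a constant factor the relaxation that treats all activation patterns of a scalar two-layer network as feasible. For the true constant of a two-layer network, we know of no published hardness result beyond constant factors.

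This paper closes that gap up to logarithms. After fixing notation in Section 2, we show in Section 3 that efficient algorithms must lose a factor $l/\mathrm{polylog}(l)$, where $l$ is the width. This excludes not only every ratio $l^{1-\varepsilon}$, but also ratios such as $l/2^{\sqrt{\log l}}$ and $l/(\log l)^{\omega(1)}$. In Section 4 we show that a power of $\log l$ can indeed be saved, so the lower bound has the right form.

Our proofs build on earlier ideas. The encoding of a formula by polynomial moments, decoded with Hankel matrices and valuations, comes from OpenAI's hardness proof for the closest vector problem [6]; see also [7, 8]. We adapt it from sparsity over finite fields to rank over the reals. We then pass through the problem of satisfying as many linear equations as possible. For $E$ equations, Feige and Reichman [9] proved hardness within $E^{1-\varepsilon}$ by a randomized reduction, and our Lemma 2 gives $E/\mathrm{polylog}(E)$ under a stronger hypothesis. The algorithm uses the quantitative Sylvester–Gallai theorem and adapts the pruning and projection arguments of [10, 11].

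## 2 Background and notations

A *two-layer network of width $l$* is a map
$$f(x)=M_2\,\rho(M_1x+b_1)+b_2,$$
where $M_1$ has $l$ rows, $\rho$ acts coordinatewise, and all parameters are rational. Its *size* is its encoding length. We write $L(f)$ for its global Lipschitz constant in the Euclidean norm. It equals the essential supremum of the operator norm of the Jacobian. Logarithms are in base 2.

**Definition 1.** An activation $\rho:\mathbb R\to\mathbb R$ is *admissible* if it is Lipschitz, not affine, continuously differentiable outside a finite set, and $\rho'(s)=\lambda_\pm+O(1/|s|)$ as $s\to\pm\infty$ for some constants $\lambda_\pm$.

ReLU, Leaky ReLU, SoftPlus, Tanh, Sigmoid, ArcTan, Softsign, ELU, GELU and SiLU are all admissible.

A 3-CNF formula *of size $n$* has at most $n$ variables and at most $n$ clauses. By the sparsification lemma [12], the *randomized Exponential Time Hypothesis* (rETH) implies that no bounded-error algorithm decides satisfiability of such formulas in time $2^{o(n)}$.

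All proofs are in the appendices.

## 3 Approximate Lipschitz computation is hard up to the width

**Problem 1 (approximation with ratio $\alpha$).**

- **Input:** a two-layer network $f$ of width $l$.
- **Output:** a number $\hat L$ with $L(f)\le \hat L\le\alpha(l)\,L(f)$.

A randomized algorithm must succeed with probability at least $2/3$.

Our main result is a reduction in which the gap grows linearly with the width, while the overhead grows only polylogarithmically.

**Theorem 1.** *For every admissible $\rho$ there are a constant $C$ and a randomized algorithm with the following property. Given a 3-CNF formula $\varphi$ of size $n$ and an integer $Q\ge2$, put $u=n+\log Q$. In time $Qu^{O(1)}$ the algorithm outputs a two-layer network $f$ with one output, at most $Cu^{14}$ inputs, parameters of $u^{O(1)}$ bits, and width $Q\le l\le CQu^6$. With probability at least $0.99$:*

- *if $\varphi$ is satisfiable, then $L(f)\ge Q/C$;*
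- *if $\varphi$ is unsatisfiable, then $L(f)\le Cu^{14}$.*

*Moreover $\|M_1\|_2\|M_2\|_2\le 2l$. For ReLU, the network can be taken without biases.*

**Corollary 1.** *For every admissible activation, the following hold for randomized algorithms.*

1. *Assume rETH, and let $b\ge1$ and $a>20b$. No algorithm running in time $\exp(O((\log \mathrm{size})^b))$ has ratio $O(l/(\log l)^a)$. In particular, no polynomial-time algorithm has ratio $O(l/(\log l)^{21})$.*
2. *Assume only that, for some $\varepsilon\in(0,1)$, 3-SAT has no bounded-error algorithm with running time $2^{O(n^\varepsilon)}$. Then no polynomial-time algorithm has ratio $O(l/(\log l)^a)$ with $a>20/\varepsilon$.*
3. *Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no polynomial-time algorithm has ratio $O(l^{1-\varepsilon})$ for any $\varepsilon>0$.*

The ReLU networks here are instances of the problem LIP-CST of [1]. For them, AutoLip is the product $\|M_1\|_2\|M_2\|_2$. When $\log Q=n^{\Omega(1)}$, it is thus hard to tell whether AutoLip is tight up to a polylogarithmic factor or too large by almost the whole width. The proof also applies to every $\ell_p$ norm on the input, $1\le p\le\infty$.

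The reduction first creates a gap in the rank of a real matrix.

**Lemma 1.** *Given $\varphi$ of size $n$ and an integer $K\ge2$, one can construct in time $(nK)^{O(1)}$ a system $\mathcal C$ of affine equations with integer coefficients. Its unknown is a matrix $Y$ with $O(n^4K^4)$ rows and $D=O(n^3K^3)$ columns, and:*

- *if $\varphi$ is satisfiable, then $\mathcal C$ has a solution $Y=yz^\top$ with $y$ integral, $z\in\{0,1\}^D$ and $z_1=1$;*
- *if $\varphi$ is unsatisfiable, then every real solution has rank greater than $K$.*

It matters that $z$ is Boolean. For a random Boolean vector $v$, the value $\langle v,z\rangle$ can be guessed with probability $1/(D+1)$, and a correct guess gives a vector in the kernel of $yz^\top$. A matrix of rank greater than $K$ passes the same test with probability at most $2^{-K}$. This leads to the next lemma.

**Lemma 2.** *Given $\varphi$ and $Q$, one can sample in time $Qu^{O(1)}$ affine functions $e_1,\dots,e_E$ on $\mathbb R^N$, where $Q\le E=O(Qu^6)$ and $N=O(u^{14})$. Their coefficients are integers of $u^{O(1)}$ bits. With probability at least $0.99$:*

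- *if $\varphi$ is satisfiable, at least $Q$ of them vanish at a common integer point;*
- *if $\varphi$ is unsatisfiable, every $(t,x)\in\mathbb R\times\mathbb R^N$ satisfies fewer than $2(N+1)$ of the equations $t+e_j(x)=0$.*

Finally, each equation becomes a pair of neurons whose combined gradient is concentrated near the corresponding hyperplane. These gradients all have the same first component on their hyperplanes, so they add up where many hyperplanes meet.

## 4 FlatLip: a Lipschitz upper bound through incidence geometry

**Theorem 2.** *Given a two-layer ReLU network $f$ of width $l$, with any biases and any number of outputs, and an integer $R\ge2$, one can deterministically compute in time $2^{O(R^8)}\,\mathrm{size}^{O(1)}$ a number $\hat L$ with*
$$L(f)\le\hat L\le(2+16\,l/R)\,L(f).$$
*In particular, ratio $O(l/(\log l)^{1/8})$ is achievable in polynomial time.*

Taking $R\approx(\log l)^a$ gives ratio $O(l/(\log l)^a)$ in quasi-polynomial time for every fixed $a$. By Corollary 1, under rETH the exponent in that running time must grow linearly with $a$.

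The algorithm rests on a dichotomy. Either many significant neurons can be switched without switching any other neuron, or almost all significant neurons lie in a small subspace.

**Lemma 3.** *Let $V$ be a set of at most $l$ nonzero, pairwise non-parallel rational vectors. Let $H\subseteq V$ have size $h\ge8k$, where $k\ge1$. In polynomial time one can find either*

- *(a) $k$ linearly independent vectors of $H$ whose span contains no other vector of $V$, or*
- *(b) a subspace of dimension $O(kl^2/h^2)$ containing at least $h/4$ vectors of $H$.*

Given vectors $v_i$, call $y$ *generic* if $\langle v_i,y\rangle\ne0$ for all $i$.

**Lemma 4.** *Let $R\ge2$ and $l\ge8R^5$. Let $v_1,\dots,v_m$, with $m\le l$, be nonzero, pairwise non-parallel rational vectors. For rationals $a_i\in[-1,1]$, put*
$$G=\max_{y\ \mathrm{generic}}\Big|\sum_i a_i\operatorname{sgn}\langle v_i,y\rangle\Big|.$$
*In deterministic time $2^{O(R^8)}\,\mathrm{size}^{O(1)}$ one can certify one of the statements $G\ge R$ or $G\le11\,l/R^2$.*

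**Algorithm 1 (FlatLip).**

1. If $l<8R^5$, enumerate the activation patterns, test each by linear programming, and return an upper bound within a factor 2 of the largest Jacobian norm.
2. Using $\mathrm{ReLU}(s)=(s+|s|)/2$ and merging neurons with the same hyperplane, write
$$f(x)=A_0x+c_0+\sum_{i=1}^m c_i\,|\langle w_i,x\rangle+d_i|.$$
Here the vectors $c_i,w_i$ $(i\ge1)$ are nonzero and the $v_i=(w_i,d_i)$ are pairwise non-parallel. If $m=0$, put $U=0$ and go to step 5.
3. Put $B_i=c_iw_i^\top$. Rescale $f$ by a power of two so that $\max_i\|B_i\|_2\in[1/2,1]$.
4. For each $j\le m$, apply Lemma 4 with $a_i=\operatorname{tr}(B_j^\top B_i)$. If some call certifies $G\ge R$, put $U=l$. Otherwise put $U=4l/R$.
5. Compute $U_0\in[\|A_0\|_2,\,2\|A_0\|_2]$ and return $U_0+U$, undoing any rescaling.

## 5 Conclusion

Unless 3-SAT has randomized algorithms with running time $2^{O(n^\varepsilon)}$ for every $\varepsilon>0$, the best polynomial-time ratio for the Lipschitz constant of a two-layer ReLU network is $l/(\log l)^{\Theta(1)}$. Substantially better guarantees must therefore use additional properties of the network. Two questions remain open. Under rETH, the exponent of the logarithm is only located between $1/8$ and $20$. Our reduction is also randomized, and we have not derandomized it.

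## A Proof of Lemma 1

We may assume that $n\ge2$, that $\varphi$ has at least one clause, and that no clause is empty.

**Encoding.** For an assignment $\sigma\in\{0,1\}^n$, let $h$ be the polynomial of degree less than $n$ with $h(i)=n!\,\sigma_i$ for $1\le i\le n$. By Lagrange's formula, $h\in\mathbb Z[X]$, and the absolute values of its coefficients sum to at most $n\cdot n!\,(n+1)!$. So each of $h,\dots,h^K$ is described by $nK$ integer coefficients of at most $\lambda=O(n^2K)$ bits.

Write each coefficient as a difference of two nonnegative $\lambda$-bit integers. Let $z\in\{0,1\}^D$ consist of a leading 1 followed by all these bits, padded with zeros so that $D+1$ is a power of two. Then $D=O(n^3K^3)$. Reading off the binary expansions gives vectors $\Gamma_0,\dots,\Gamma_K\in\mathbb Z[X]^D$, independent of $\sigma$, such that
$$\langle z,\Gamma_k\rangle=h^k\qquad(0\le k\le K).$$

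**The system.** Put $J=nK^2$ and $T=J+2K$. Let $\tau$ range over the occurrences of literals in clauses. Write $i_\tau$ for the index of its variable. Put $\beta_\tau=n!$ if the literal is positive and $\beta_\tau=0$ if it is negated.

For every $\tau$ and $0\le j\le T+K$, introduce an unknown vector $Y_{\tau,j}\in\mathbb R[X]^D$ of degree at most $nj$. Call its first coordinate $\mu_{\tau,j}$. The rows of the real matrix $Y$ are the coefficient vectors of all the $Y_{\tau,j}$, one for each power of $X$. There are $O(n^2T^2)=O(n^4K^4)$ rows.

For $0\le j\le T$, impose:

- **(C1)** $\langle Y_{\tau,j},\Gamma_k\rangle=\mu_{\tau,j+k}$ for all $\tau$ and $0\le k\le K$.
- **(C2)** The sum $\sum_{\tau\in c}\mu_{\tau,j}$ is the same for all clauses $c$, and equals 1 when $j=0$.
- **(C3)** $(X-i_\tau)^j$ divides $\sum_{k=0}^j\binom jk(-\beta_\tau)^{j-k}\mu_{\tau,k}$ for all $\tau$.

Condition (C3) says that the derivatives of order less than $j$ vanish at $i_\tau$. So these conditions amount to polynomially many affine equations in $Y$, with integer coefficients of polynomial length.

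**Satisfiable case.** Take a satisfying assignment and select one true literal in each clause. Put $Y_{\tau,j}=h^jz$ for selected $\tau$, and $Y_{\tau,j}=0$ otherwise. Conditions (C1) and (C2) are immediate. For selected $\tau$, the polynomial in (C3) is $(h-\beta_\tau)^j$, and $h(i_\tau)=\beta_\tau$. Every row of $Y$ is an integer multiple of $z^\top$, as required.

**Low rank gives a common recurrence.** Now let $Y$ be a real solution of rank at most $K$. We show that $\varphi$ is satisfiable.

The $K+1$ vectors $Y\Gamma_k$ are linearly dependent over $\mathbb R(X)$, say $\sum_kP_k\,Y\Gamma_k=0$ with the $P_k$ not all zero. Multiply the rows belonging to $(\tau,j)$ by their powers of $X$ and add them. By (C1),
$$\sum_{k=0}^KP_k\,\mu_{\tau,j+k}=0\qquad\text{for all }\tau\text{ and }0\le j\le T.\tag{1}$$

Let $\Omega$ be an algebraic closure of $\mathbb R(X)$. Put $P(W)=\sum_kP_kW^k$ and $\mathcal A=\Omega[W]/(P)$. By (1), the $\Omega$-linear map $W^j\mapsto\mu_{\tau,j}$ vanishes on all multiples of $P$ of degree at most $T$. Since $T\ge\deg P$, it induces a linear form $\Phi_\tau$ on $\mathcal A$ with
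$$\Phi_\tau(W^j)=\mu_{\tau,j}\qquad(0\le j\le T).$$
By (C2), the form $\Phi=\sum_{\tau\in c}\Phi_\tau$ does not depend on the clause $c$, and $\Phi(1)=1$.

By the Chinese remainder theorem, $\mathcal A$ has one idempotent $1_\alpha$ for each distinct root $\alpha$ of $P$, and these sum to 1. Fix a root $\alpha$ with $\Phi(1_\alpha)\ne0$. Then **every clause contains an occurrence $\tau$ with $\Phi_\tau(1_\alpha)\ne0$.**

For each $i\le n$, fix an extension $\operatorname{ord}_i:\Omega\to\mathbb Q\cup\{\infty\}$ of the valuation "order of vanishing at $X=i$".

**Claim.** *If $\Phi_\tau(1_\alpha)\neq0$, then $\operatorname{ord}_{i_\tau}(\alpha-\beta_\tau)>0$.*

*Proof.* Write $i=i_\tau$ and $\beta=\beta_\tau$. The set $I=\{g:\Phi_\tau(g\mathcal A)=0\}$ is an ideal, so $\mathcal A/I=\Omega[W]/(S)$ for a divisor $S$ of $P$. Since $1_\alpha\notin I$, we have $S(\alpha)=0$. Let $r=\deg S$, so that $1\le r\le K$. By the definition of $I$, the bilinear form $(g,g')\mapsto\Phi_\tau(gg')$ is nondegenerate on $\mathcal A/I$.

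Put $Z=(W-\beta)/(X-i)$. By (C3), for $j\le T$ the element $\nu_j=\Phi_\tau(Z^j)$ is a real polynomial of degree at most $nj$. For $j\in\{0,J\}$, consider the Hankel matrix
$$H_j=(\nu_{j+a+b})_{0\le a,b<r}.$$
The matrix $H_0$ is the Gram matrix of the form in the basis $1,Z,\dots,Z^{r-1}$. Hence $\Delta=\det H_0$ is a nonzero polynomial, and $\deg\Delta\le nr(r-1)<J$.

In this basis, multiplication by $Z^J$ has matrix $H_0^{-1}H_J$. Because $S(\alpha)=0$, one of its eigenvalues is $\gamma^J$, where $\gamma=(\alpha-\beta)/(X-i)$. So $\Delta\gamma^J$ is an eigenvalue of $\operatorname{adj}(H_0)H_J$, whose entries lie in $\mathbb R[X]$. It is therefore a root of a monic polynomial over $\mathbb R[X]$, and has nonnegative valuation. Thus
$$\operatorname{ord}_i(\gamma)\ge-\operatorname{ord}_i(\Delta)/J\ge-\deg\Delta/J>-1,$$
and $\operatorname{ord}_i(\alpha-\beta)=1+\operatorname{ord}_i(\gamma)>0$. This proves the claim.

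Set variable $i$ to true exactly when $\operatorname{ord}_i(\alpha-n!)>0$. Since $\operatorname{ord}_i(n!)=0$, the elements $\alpha$ and $\alpha-n!$ cannot both have positive valuation. By the claim, every occurrence with $\Phi_\tau(1_\alpha)\ne0$ is a true literal. Every clause contains one, so $\varphi$ is satisfiable. ∎

## B Proof of Lemma 2

Apply Lemma 1 with $K=C_0\lceil u\rceil$, and put $E=100\,Q(D+1)$. Since $E=O(Qn^3K^3)$, a large enough absolute integer $C_0$ ensures $2^K\ge400E^2$. The unknowns are the $N=O(u^{14})$ entries of $Y$, and $D=O(u^6)$.

Write $\mathcal C(Y)$ for the vector of residuals of the system, and $Y^{(1)}$ for the first column of $Y$. Sample $E$ independent copies of
$$e(Y)=\langle\xi,\;Yv-kY^{(1)}\rangle+\langle\xi',\;\mathcal C(Y)\rangle.$$
Here $v\in\{0,1\}^D$, $k\in\{0,\dots,D\}$, and the entries of $\xi,\xi'$ lie in $\{1,\dots,2^K\}$. All are uniform and independent.

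**Satisfiable case.** At the integer point $Y=yz^\top$, the function $e$ vanishes whenever $k=\langle v,z\rangle$. The number of samples with this property is binomial with mean $100Q$. By Chebyshev's inequality, it is less than $Q$ with probability at most $100Q/(99Q)^2<0.01$.

**Unsatisfiable case.** We first show that, for every fixed $(t,Y)$,
$$\Pr[t+e(Y)=0]\le 2^{1-K}.\tag{2}$$

Consider the vector $(Yv-kY^{(1)},\,\mathcal C(Y))$. If $\mathcal C(Y)\ne0$, it is never zero. If $\mathcal C(Y)=0$, then $Y$ has $K$ linearly independent columns. Once $k$ and the other coordinates of $v$ are fixed, at most one choice of the corresponding $K$ coordinates gives $Yv=kY^{(1)}$. So in both cases the vector is zero with probability at most $2^{-K}$.

When the vector is nonzero, fix all multipliers except one with a nonzero coefficient. At most one of its $2^K$ values solves the equation. This proves (2).

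Put $N'=N+1$, and suppose that $2N'$ of the sampled equations have a common solution. Some subfamily $I$ of at most $N'$ of them has the same solution set. The minimum-norm solution of $I$ therefore satisfies $N'$ further equations.

For a fixed index set $I$, this point is independent of the samples outside $I$. There are at most $(E+1)^{N'}$ choices of $I$, and at most $E^{N'}$ choices of the further equations. By (2), the probability of failure is at most
$$\big((E+1)\,E\,2^{1-K}\big)^{N'}\le0.01.\qquad∎$$

## C Proof of Theorem 1 and Corollary 1

Take the functions $e_j(x)=\langle a_j,x\rangle-c_j$ of Lemma 2, and assume that its conclusion holds. Let $H=2^{u^{O(1)}}$ be a positive integer bounding all their coefficients in absolute value. Put
$$\delta=\frac1{(N+2)!\,H^{N+1}}.$$

**Infeasibility is robust.** Consider an infeasible subfamily of the equations $t+e_j(x)=0$. Choose $r\le N+1$ of them whose linear parts form a basis of the span of its linear parts. Some further equation of the subfamily is inconsistent with these $r$.

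By Cramer's rule, these $r+1$ equations have an integer combination, with coefficients of absolute value at most $r!H^r$, that equals a nonzero integer constant. So at every point, one of their residuals has absolute value at least $\delta$. Consequently, if $\varphi$ is unsatisfiable,
$$\#\{j:|t+e_j(x)|<\delta\}<2(N+1)\qquad\text{for all }(t,x).\tag{3}$$

**Two neurons per equation.** Since $\rho$ is admissible, there are rationals $s_0,s_1$ outside its exceptional set with $\kappa:=\rho'(s_1)-\rho'(s_0)>0$. Put
$$\psi(s)=\rho(s+s_1)-\rho(s+s_0).$$
Then $\psi'(0)=\kappa$. For some constant $C_\rho$, we have $|\psi'(s)|\le C_\rho/(1+|s|)$ outside a finite set.

Choose an integer $C_1\ge\max(1,C_\rho/\kappa)$ that exceeds the absolute value of every point of this set. Put $\Lambda=C_1E/\delta$ and $\eta=1/(NH)$, and define
$$f(s,y)=\sum_{j=1}^E\psi\big(s+\eta\langle a_j,y\rangle-\Lambda c_j\big).$$
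This network has width $l=2E$, $N+1$ inputs and parameters of $u^{O(1)}$ bits. With $t=s/\Lambda$ and $x=\eta y/\Lambda$, outside finitely many hyperplanes we have
$$\nabla f=\sum_j\psi'\big(\Lambda(t+e_j(x))\big)\,(1,\eta a_j),\qquad\|(1,\eta a_j)\|_1\le2.$$

If $\varphi$ is unsatisfiable, (3) gives
$$\|\nabla f\|_1\le2C_\rho\Big(2(N+1)+\frac E{\Lambda\delta}\Big)=O(u^{14}).$$

If $\varphi$ is satisfiable, take $t=0$ and let $x$ be the integer point of Lemma 2. At least $Q$ of the integers $e_j(x)$ vanish, and the nonzero ones have absolute value at least 1. So $f$ is differentiable at the corresponding point, and there
$$\partial_sf\ge\kappa Q-C_\rho E/\Lambda\ge\kappa Q-\kappa\ge\kappa Q/2.$$

These two estimates give the stated bounds on $L(f)$, for every $\ell_p$ norm on the input.

**Removing the biases for ReLU.** Write $f(\zeta)=\sum_i\epsilon_i\,\rho(\langle w_i,\zeta\rangle+d_i)$ with $\epsilon_i=\pm1$. The neurons come in pairs with equal $w_i$ and opposite signs, so $\sum_i\epsilon_iw_i=0$. Put $\theta=1/(1+\sum_i|d_i|)$ and
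$$F(\zeta,r)=\sum_i\epsilon_i\,\rho(\langle w_i,\zeta\rangle+\theta d_ir).$$
For $r>0$, the active neurons of $F$ are those of $f$ at $\zeta/(\theta r)$. For $r<0$, they are almost everywhere the complementary set. Hence, almost everywhere,
$$\nabla_\zeta F(\zeta,r)=\operatorname{sgn}(r)\,\nabla f\big(\zeta/(\theta r)\big),\qquad|\partial_rF|\le1.$$
So $L(f)\le L(F)\le L(f)+1$.

In both constructions, $\|M_2\|_2=\sqrt l$ and every row of $M_1$ has Euclidean norm at most $\sqrt3$. Thus $\|M_1\|_2\|M_2\|_2\le2l$. This proves Theorem 1. ∎

**Proof of Corollary 1.** The ratio between the two bounds of Theorem 1 is at least $l/(C^3u^{20})$. An algorithm with a smaller ratio therefore decides satisfiability with probability at least $0.99\cdot2/3>1/2$, which repetition amplifies.

Take $Q=2^{\lceil n^\varepsilon\rceil}$ with $20/a<\varepsilon<1$. Then $u=O(n)$, the network has size $2^{O(n^\varepsilon)}$, and $(\log l)^a\ge n^{\varepsilon a}=\omega(u^{20})$. This proves part 2. For part 1, choose also $\varepsilon<1/b$. The total running time is then $\exp(O(n^{\varepsilon b}))=2^{o(n)}$. For part 3, take $Q=n^c$ with an integer $c>20/\varepsilon$. ∎

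## D Proof of Lemma 3

Call two points of a finite set *partners* if the line through them contains a third point of the set. We use the following result.

> **Theorem** ([11, Theorem 1.9]). If each of $m$ distinct points in $\mathbb C^d$ has at least $\delta(m-1)$ partners, then their affine span has dimension at most $12/\delta$.

It applies to a finite subset of a real projective space by choosing an affine chart containing it. Put $\delta=h^2/(100kl^2)$.

We choose vectors one at a time. After $j<k$ steps, we have $j$ independent vectors of $H$ whose span $F$ contains no other vector of $V$. Call $v\in H\setminus F$ *free* if $F+\mathbb Rv$ contains no vector of $V$ other than $v$ and the chosen ones. We maintain that at least $h-jh/(4k)$ vectors are free. Initially all $h$ are free, because the vectors are pairwise non-parallel.

Let $\mathcal P$ be the set of distinct projective points defined by $V\setminus F$ in the quotient by $F$. The point of a free vector comes from no other vector of $V$.

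Starting from $\mathcal P$, repeatedly delete any point that has fewer than $\delta l$ partners in the current set. A deletion destroys fewer than $\delta l$ partner pairs containing the deleted point. Any other pair it destroys lies on a line with exactly three points, one of them the deleted point. There are fewer than $\delta l/2$ such lines. So at most $\frac32\delta l^2$ pairs are destroyed in total.

By the theorem, the surviving points span a linear subspace of the quotient of dimension at most $1+12/\delta$. Its preimage $F'$ has dimension at most $k+1+12/\delta=O(kl^2/h^2)$. If $F'$ contains at least $h/4$ vectors of $H$, return (b).

Otherwise, at least $h/4$ free vectors lie outside $F'$. Their points were deleted, so all their partner pairs in $\mathcal P$ were destroyed. Hence one of them, $v$, has at most
$$\frac{3\delta l^2}{h/4}\le\frac h{8k}$$
partners in $\mathcal P$. Add $v$ to the chosen vectors.

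Let $v'\neq v$ be a free vector that is not a partner of $v$. The line through their points contains no third point of $\mathcal P$. So $F+\mathbb Rv+\mathbb Rv'$ contains no vector of $V\setminus F$ other than $v$ and $v'$, and $v'$ remains free. At most $1+h/(8k)\le h/(4k)$ free vectors are lost, which preserves the invariant.

After $k$ steps, return (a). Every step is rational linear algebra on polynomially many vectors. ∎

## E Proof of Lemma 4

Put $\varepsilon=R^{-2}$ and $k=R^3$, so that $\varepsilon l\ge8k$. Let $V=\{v_1,\dots,v_m\}$ and start with $H=\{v_i:|a_i|\ge\varepsilon\}$. While $|H|\ge\varepsilon l$, apply Lemma 3 to $V$ and $H$.

**Outcome (a).** Let $F$ be the span of the $k$ vectors found. Choose $y_0\in F^\perp$ that is orthogonal to no vector of $V\setminus F$. Small perturbations of $y_0$ realize every sign pattern on the $k$ vectors and leave all other signs unchanged. The sum defining $G$ thus takes two values that differ by at least $2k\varepsilon$. We certify $G\ge k\varepsilon=R$ and stop.

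**Outcome (b).** Record the subspace, remove its vectors from $H$, and continue with the same $V$.

Suppose that the loop ends without outcome (a). Each round multiplies $|H|$ by at most $3/4$, so the dimension bounds are dominated by a geometric series. The sum $F^*$ of the recorded subspaces therefore has dimension $d=O(k/\varepsilon^2)=O(R^7)$.

A vector outside $F^*$ either has $|a_i|<\varepsilon$ or is among the fewer than $\varepsilon l$ vectors left in $H$. Discarding these terms changes the sum by at most $2\varepsilon l$. Round the remaining coefficients to multiples of $\varepsilon$ in $[-1,1]$. This changes the sum by at most $\varepsilon l$, and splits the terms into at most $2R^2+1$ groups with equal coefficients.

We now use the deterministic construction of $\varepsilon$-approximations.

> **Theorem** ([13]). For a finite set $S\subset\mathbb Q^d$ and $\varepsilon\le1/2$, one can compute in time $(d/\varepsilon)^{O(d)}\,\mathrm{size}^{O(1)}$ a subset $S'$ of size $(d/\varepsilon)^{O(1)}$ such that, for every open halfspace, the fractions of $S$ and of $S'$ lying in it differ by at most $\varepsilon$.

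Apply it inside $F^*$ to each nonempty group $S$. Replace the sum over $S$ by $|S|/|S'|$ times the sum over $S'$. At every generic $y$, this causes a total error of at most $2\varepsilon l$.

The resulting sum has $R^{O(1)}$ terms, whose vectors lie in a space of dimension $d$. Its $R^{O(d)}$ sign patterns can be enumerated by inserting the hyperplanes one at a time and using linear programming. Each pattern holds on an open set, and hence at some generic $y$. So we can compute the maximum absolute value $\tilde G$ of this sum in time $2^{O(R^7\log R)}\,\mathrm{size}^{O(1)}$, and $|G-\tilde G|\le5\varepsilon l$.

If $\tilde G\ge6\varepsilon l$, then $G\ge\varepsilon l\ge R$. Otherwise $G\le11\varepsilon l$. ∎

## F Proof of Theorem 2

The cases $l<8R^5$ and $m=0$ are immediate. In the remaining case, we work with the rescaled network. For generic $y$, put
$$A(y)=\sum_i\operatorname{sgn}\langle v_i,y\rangle\,B_i,\qquad L_0=\max_y\|A(y)\|_2.$$
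Almost everywhere, the Jacobian of $f$ at $x$ is $A_0+A(x,1)$. Hence $L(f)\le\|A_0\|_2+L_0$.

Choose $x$ orthogonal to no $w_i$. For large $\lambda$, the Jacobians at $\pm\lambda x$ are $A_0\pm A(x,0)$. Averaging them gives $\|A_0\|_2\le L(f)$.

The map $A$ is odd, locally constant and invariant under positive scaling. So each of its values has the form $\pm A(x,1)$, and
$$L_0\le L(f)+\|A_0\|_2\le2L(f).$$

Crossing the hyperplane $v_i^\perp$ at a point on no other such hyperplane changes $A$ by $\pm2B_i$. So $\|B_i\|_2\le L_0$ for all $i$, and $1/2\le L_0\le l$.

The $j$-th call in step 4 concerns
$$G_j=\max_y|\operatorname{tr}(B_j^\top A(y))|=\max_y|c_j^\top A(y)w_j|.$$
Since $\|c_j\|_2\|w_j\|_2=\|B_j\|_2\le1$, its coefficients lie in $[-1,1]$ and $G_j\le L_0$. Conversely,
$$\|A(y)\|_2^2\le\operatorname{tr}\big(A(y)^\top A(y)\big)=\sum_j\operatorname{sgn}\langle v_j,y\rangle\operatorname{tr}\big(B_j^\top A(y)\big)\le l\max_jG_j.$$

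If some call certifies $G_j\ge R$, then $L_0\ge R$, and $U=l$ satisfies $L_0\le U\le(l/R)L_0$.

Otherwise, every $G_j\le11\,l/R^2$, so $L_0\le\sqrt{11}\,l/R\le U$. Since $L_0\ge1/2$, we also have $U=4l/R\le8(l/R)L_0$.

In both cases,
$$L(f)\le U_0+U\le2L(f)+16\,(l/R)\,L(f).$$
The running time is dominated by at most $l$ calls to Lemma 4. ∎
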